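# Fixed-Parameter Approximation Schemes for Multi-Objective Spanning Trees and Linear Matroid Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with edge weights and $k$ length budgets, an algorithm of Grandoni, Ravi and Singh finds a spanning tree of at least optimal weight that exceeds each budget by a factor of at most $1+\epsilon$. It runs in time $n^{O(k^2/\epsilon)}$. We achieve the same guarantee deterministically in time $2^{O(k^3\log^3(k/\epsilon))}|I|^{O(1)}$, where $|I|$ is the input size. For integer weights of absolute value below $W$ we also obtain time $(k/\epsilon)^{O(k)}(|I|W)^{O(1)}$. The first bound extends to matroids given by a matrix over the rationals or a finite field, and the second to matroids given by a rational matrix. Both rest on a proximity theorem that holds for every matroid.

## 1 Introduction

A network usually has to meet several requirements at once. A standard model optimizes one of them and imposes the others as budgets. We ask how the cost of solving this model grows with the number of budgets and with the accuracy to which they are met.

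We are given a ground set $E$ of $m$ elements, a family $\mathcal F$ of subsets of $E$, and weights $w:E\to\mathbb Z$. We are also given rational lengths $\ell^i(e)\ge 0$ and budgets $L_i>0$ for $1\le i\le k$. The problem is

$$\mathrm{OPT}:=\max\{w(S): S\in\mathcal F,\ \ell^i(S)\le L_i \text{ for } 1\le i\le k\}.$$

We consider two choices of $\mathcal F$.

1. In MULTI-OBJECTIVE SPANNING TREE, $\mathcal F$ consists of the spanning trees of an $n$-node graph.
2. In MULTI-OBJECTIVE MATROID BASIS, $\mathcal F$ consists of the bases of a matroid $\mathcal M$ on $E$.

Call $S\in\mathcal F$ an *$\epsilon$-solution* if $w(S)\ge\mathrm{OPT}$ and $\ell^i(S)\le(1+\epsilon)L_i$ for all $i$. Throughout, the instance is feasible and $0<\epsilon\le 1/2$. We write $|I|$ for the binary input size and $W=1+\max_e|w(e)|$. The number $k$ is part of the input, and all hidden constants are absolute.

**Our Results.** Grandoni, Ravi and Singh [8] compute an $\epsilon$-solution in time $n^{O(k^2/\epsilon)}$. We remove both $k$ and $\epsilon$ from the exponent of $n$, and we make the dependence on $1/\epsilon$ quasi-polynomial.

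**Theorem 1.** *An $\epsilon$-solution of* MULTI-OBJECTIVE SPANNING TREE *can be computed deterministically in each of the following times:*

*(i) $2^{O(k^3\log^3(k/\epsilon))}\,|I|^{O(1)}$;*

*(ii) $(k/\epsilon)^{O(k)}\,(|I|\,W)^{O(1)}$.*

Linhares and Swamy [14], building on Bansal and Nagarajan [1], had reduced the time of [8] to $n^{O(k^{1.5}/\epsilon)}$. Bounds of the form $f(\epsilon)|I|^{O(1)}$ were known for one budget, with $f(\epsilon)=(1/\epsilon)^{O(1/\epsilon)}$ [5,11]. In contrast, bound (i) is polynomial whenever $k\log(k/\epsilon)=O(\log^{1/3}n)$. For polynomially bounded weights, bound (ii) is polynomial whenever $k\log(k/\epsilon)=O(\log n)$.

**Corollary 1.** *For nonnegative weights and $0<\delta<1$, a spanning tree of weight at least $(1-\delta)\mathrm{OPT}$ that exceeds each budget by a factor of at most $1+\epsilon$ can be computed deterministically in time $(k/\epsilon)^{O(k)}(|I|/\delta)^{O(1)}$.*

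The approach of Papadimitriou and Yannakakis [17] gives this guarantee with a factor $(n/\epsilon)^{O(k)}$ in the running time. Corollary 1 replaces $n$ by $k$ in that factor.

**Theorem 2.** *Bound (i) holds for* MULTI-OBJECTIVE MATROID BASIS *when $\mathcal M$ is given by a matrix over $\mathbb Q$ or over a finite field. Bound (ii) holds when $\mathcal M$ is given by a matrix over $\mathbb Q$.*

Theorems 1 and 2 are proved in Section 3. Their common ingredient, proved in Section 2, needs no matrix.

**Theorem 3.** *Let $\mathcal M$ be any matroid, given by an independence oracle. In deterministic time $(k/\epsilon)^{O(k)}|I|^{O(1)}$ one can compute a list of $(k/\epsilon)^{O(k)}\log^2(2mW)$ bases with the following property. Some $\epsilon$-solution $B$ and some listed basis $C$ satisfy $|B\setminus C|=O(k^3/\epsilon)$.*

We call the listed bases *reference bases*. We do not obtain time polynomial in $1/\epsilon$ with optimal weight when the weights are written in binary. We also leave the matching result of [8] untouched.

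**Our Techniques.** An optimal solution has only $O(k^2/\epsilon)$ long elements. The algorithm of [8] enumerates them, and this enumeration dominates its running time. We instead describe the rest of the solution without knowing the long elements.

The obstacle is that fixing the long elements displaces some shorter ones. The resulting change in the lengths can be as large as the budgets. Repairing it by solving the linear program again may change a large part of the basis.

We therefore build a $k$-dimensional grid of bases, each nearly optimal for a Lagrangian objective. Each element of medium length rounds the Lagrange multipliers in its own way, so that neighboring bases have almost the same medium elements. Contracting the unknown long elements also changes few medium elements. Brouwer's theorem then finds a place in the grid where the budgets are nearly met, whatever the long elements are.

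Near a reference basis, the lengths can be rounded to a precision independent of $m$. For small weights, one determinant completes the search. For arbitrary weights, we shrink the ground set to $(k/\epsilon)^{O(k)}$ elements and then branch with the help of exterior algebra.

**Related Work.** Ravi and Goemans [18] gave the first approximation scheme for one budget. The journal version [9] of [8] contains further multi-budget results. Cost-preserving rounding under side constraints is studied in [3,13]; there the error depends on the largest length. For matroids given by an oracle, even one budget rules out a fully polynomial scheme [4].

The closest relative of Theorem 3 is the proximity theorem of Eisenbrand, Rohwedder and Węgrzycki [6]. It treats integer lengths bounded by $\Delta$, has no objective function, and gives distance $(2k\Delta)^{13k}$. Weighted proximity for group labels is proved in [15]. Theorem 3 allows arbitrary lengths and weights and gives distance polynomial in $k$. In exchange, it violates the budgets slightly and needs a list of bases.

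Several of our tools are borrowed.

- Lemma 2 is the sparsity argument of [8,9].
- Bounding Lagrange multipliers by the gain from relaxing the budgets appears in [14].
- Section 3.1 combines the determinant method of [2] with the aggregation of constraints used in [6].
- The standard sets of Section 3.2 are the representative families of [7,16], and the branching follows the container method [12]. A rank bound on optimal pieces is also combined with containers in [20, Section 7.3].

## 2 Reference Bases for Arbitrary Matroids

Scale the lengths so that every $L_i=1$, and delete each element that exceeds a budget on its own. Write $\ell(e)=(\ell^1(e),\dots,\ell^k(e))$ and $\sigma(e)=\sum_i\ell^i(e)$. For $\lambda\in\mathbb R^k$ put $w_\lambda(e)=w(e)-\lambda\cdot\ell(e)$. These functions extend linearly to sets and to fractional points. A scalar added to or compared with a vector applies to every coordinate.

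For disjoint $X,S\subseteq E$, let $\mathcal M(X,S)$ be the matroid obtained by contracting $X$ and restricting to $S$. Let $\mathcal P(N)$ be the base polytope of a matroid $N$. Every face of $\mathcal P(N)$ is again the base polytope of a matroid [19].

Given a linear order $\prec$, the *greedy basis* $G(N,\prec)$ consists of the elements not spanned by their predecessors. An order *sorts* a vector $y$ of keys if $y$ is nonincreasing along it. We write $G(N,y)$ when $y$ is sorted with ties broken by a fixed order of $E$.

**Lemma 1.**

1. *The bases maximizing $y$ are exactly the greedy bases of the orders that sort $y$.*
2. *Moving an element $e$ earlier (later) either leaves the greedy basis unchanged or exchanges $e$ in (out) for one other element.*
3. *For a fixed order on $S$, the greedy bases of $\mathcal M(X,S)$ and $\mathcal M(X',S)$ differ in at most $|X\triangle X'|$ elements. If $X\subseteq X'$, the second is contained in the first.*

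*Proof.* Part 1 is classical [19]. When $e$ moves earlier, the other elements only gain predecessors, so none of them enters the basis. When $e$ moves later, none of them leaves. Since all bases have the same size, part 2 follows. Contracting one more element enlarges every span and lowers the rank by at most one. Passing through $X\cup X'$ gives part 3. ∎

**Lemma 2.** *Suppose that $\sigma(e)\le s$ for all elements of $N$. Let $F$ be a face of $\mathcal P(N)$, and let $x$ be a vertex of $\{x\in F:\ell(x)\le b\}$. Then every basis $Z$ in the minimal face of $\mathcal P(N)$ containing $x$ satisfies $\|\ell(Z)-\ell(x)\|_\infty\le ks$.*

*Proof.* The minimal face has dimension at most $k$. Let $Z,Z'$ be bases in it. Within the face, each $e\in Z\setminus Z'$ can be exchanged for an element of $Z'\setminus Z$. These exchanges give linearly independent directions, so $|Z\setminus Z'|\le k$. The point $x$ is a convex combination of such bases $Z'$. ∎

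We use the parameters

$$\eta=\frac1{\lceil 10/\epsilon\rceil},\qquad g=\frac{k^2}{\eta},\qquad d=(k+2)(k+g),\qquad s_1=\frac\eta k,\qquad s_2=\frac{\eta}{k+d},$$

$$r=\frac{2k}{s_2},\qquad p=(k+1)(r+g),\qquad J=\frac{80k}{\eta},\qquad \Omega=\{2^j/\eta: 1\le j\le\lceil\log_2(8mW)\rceil\}.$$

The numbers $g,d,r,p,J$ are integers bounded by $(k/\epsilon)^{O(1)}$.

An element is *long* if $\sigma(e)>s_1$, *medium* if $s_2<\sigma(e)\le s_1$, and *tiny* otherwise. Let $E_{\rm med}$ and $E_{\rm tiny}$ be the sets of medium and tiny elements.

A *chain* in the grid $\{0,\dots,K\}^k$ is a sequence of at most $k+1$ grid points, each obtained from the previous one by adding a unit vector. There are at most $(K+1)^k(k+1)^k$ chains.

The algorithm selects medium elements by the following rule. Let $U\subseteq E_{\rm med}$ have at most $p$ elements, named $e_j$ with distinct indices $j\in\{0,\dots,p-1\}$. Let $\Lambda\in\Omega$, $h=\Lambda/J$ and $t\in\{0,\dots,Jp\}^k$. For $0\le j<p$ define a multiplier $\mu^j(t)$ by

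$$\mu^j(t)_i=h\left(\left\lfloor\frac{t_i+j}{p}\right\rfloor+3\right).$$

The key vector $y^{t,j}$ gives each $e_{j'}\in U$ the key $w_{\mu^{j'}(t)}(e_{j'})$, and each tiny element $f$ the key $w_{\mu^j(t)}(f)$. Thus only the tiny keys depend on $j$. For a matroid $N$ on $U\cup E_{\rm tiny}$, put

$$A_t(N)=\{e_j\in U: e_j\in G(N,y^{t,j})\}.$$

---

**Algorithm for Reference Bases**

*Support*

(a) For each $\Lambda\in\Omega$ and $t\in\{0,\dots,J\}^k$, sort $S=E_{\rm med}\cup E_{\rm tiny}$ by $w_\mu$, where $\mu=\Lambda(t+1)/J$. Subtract a growing amount $\tau\ge0$ from all medium keys. Whenever a medium element ties with a tiny element directly behind it, transpose the two. Stop as soon as the greedy basis of $\mathcal M(\emptyset,S)$ has at most $r+g$ medium elements, and call their set $U_{\Lambda,t}$. If this never happens, let $U_{\Lambda,t}=\emptyset$.

(b) For each $\Lambda\in\Omega$ and each chain in $\{0,\dots,J\}^k$, form the union $U$ of the sets $U_{\Lambda,t}$ along the chain.

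*Sweep*

(c) For each such $U$, each new choice of $\Lambda\in\Omega$, and each $t\in\{0,\dots,Jp\}^k$, compute $A_0=A_t(\mathcal M(\emptyset,U\cup E_{\rm tiny}))$.

*Completion*

(d) For each such $A_0$ and each $b\in\{0,\eta,2\eta,\dots,2\}^k$, let $N_0=\mathcal M(A_0,E_{\rm tiny})$ and consider
$$\max\{w(x):x\in\mathcal P(N_0),\ \ell(x)\le b\}.$$
If this program is feasible, find an optimal vertex $x$ and a basis $Z_0$ in the minimal face of $\mathcal P(N_0)$ containing $x$.

(e) List a basis $C$ of $\mathcal M$ that maximizes $|C\cap(A_0\cup Z_0)|$.

---

**Analysis.** Fix an optimal basis $B^*$, and let $X$ be its set of long elements. Since $\sigma(B^*)\le k$, we have $|X|\le g$. The algorithm does not know $X$.

We modify $B^*\setminus X$ once for each phase. The first two modifications use the following lemma.

**Lemma 3.** *Let $N$ be a minor of $\mathcal M$ without long elements, and let $Y$ be a basis of $N$ with $\ell(Y)\le1+3\eta$. There are $\Lambda\in\Omega$ and $x^\circ\in\mathcal P(N)$ with $\sigma(x^\circ)\le2k$ for which the following holds.*

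*Let $K\ge1$ be an integer, and put $\lambda(u)=\Lambda u/K$ for $u\in[0,K]^k$. Suppose that bases $Y_t$ of $N$, for $t\in\{0,\dots,K\}^k$, satisfy*

$$w_{\lambda(u)}(Y_t)\ge w_{\lambda(u)}(x^\circ)-\eta\Lambda/8\qquad\text{whenever }\|u-t\|_\infty\le1.\tag{1}$$

*Then there are a chain $\mathcal T$ and a basis $Y'$ of $N$ such that*

$$w(Y')\ge w(Y),\qquad \ell(Y')\le\ell(Y)+3\eta,\qquad \bigcap_{t\in\mathcal T}Y_t\subseteq Y'\subseteq\bigcup_{t\in\mathcal T}Y_t.$$

*Proof.* For $v\ge0$ let $V(v)=\max\{w(x):x\in\mathcal P(N),\ \ell(x)\le\ell(Y)+v\}$. This function is concave, and $V(0)\ge w(Y)$. Let $x^\circ$ attain $V(\eta)$. Then $\sigma(x^\circ)\le k(1+4\eta)\le2k$.

Put $\Gamma=\max\{1,V(\eta)-V(0)\}$, so that $\Gamma\le2mW$. Choose $\Lambda\in\Omega$ with $2\Gamma\le\eta\Lambda<4\Gamma$. The loss in (1) is then at most $\Gamma/2$.

Identify bases with their incidence vectors, and define

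$$x(u)=\int_0^1Y_{\lfloor u+\theta\rfloor}\,d\theta,\qquad z(u)=\ell(x(u))-\ell(Y)-\eta .$$

These maps are continuous on $[0,K]^k$. As $\theta$ runs through $[0,1)$, each coordinate of $\lfloor u+\theta\rfloor$ increases at most once. Hence $x(u)$ is a convex combination of bases indexed by a chain.

By Brouwer's theorem, the map sending $u$ to the point of $[0,K]^k$ nearest to $u+z(u)$ has a fixed point $u$. Write $x=x(u)$ and $z=z(u)$, and let $\mathcal T$ be the corresponding chain. If $z_i>0$ then $u_i=K$, and if $z_i<0$ then $u_i=0$. With $v=\max\{0,z_1,\dots,z_k\}$, it follows that $\lambda(u)\cdot z\ge\Lambda v$.

Average (1) over $\theta$ and use $\ell(x^\circ)\le\ell(Y)+\eta$. This gives

$$w(x)\ge V(\eta)+\lambda(u)\cdot z-\Gamma/2\ge V(\eta)+2v\Gamma/\eta-\Gamma/2 .$$

On the other hand, concavity gives $w(x)\le V(\eta+v)\le V(\eta)+v\Gamma/\eta$. Therefore $v\le\eta/2$. By the definition of $\Gamma$, we also have $w(x)\ge V(\eta)-\Gamma/2\ge w(Y)-1/2$.

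Let $F$ be the face of $\mathcal P(N)$ obtained by fixing the integral coordinates of $x$. Take a vertex maximizing $w$ over $\{x'\in F:\ell(x')\le\ell(x)\}$, and let $Y'$ be a heaviest basis in its minimal face. Then $w(Y')\ge w(Y)-1/2$, and integrality gives $w(Y')\ge w(Y)$. Lemma 2 gives $\ell(Y')\le\ell(x)+ks_1\le\ell(Y)+3\eta$. The two inclusions hold because $Y'\in F$. ∎

The *Support Phase* confines the medium elements to a known set of size at most $p$.

**Lemma 4.** *For some set $U$ of Step (b), there is $Y'\subseteq U\cup E_{\rm tiny}$ such that $X\cup Y'$ is a basis of $\mathcal M$ of weight at least $\mathrm{OPT}$ and length at most $1+3\eta$.*

*Proof.* Apply Lemma 3 to $N=\mathcal M(X,S)$ and $Y=B^*\setminus X$, with $K=J$. Note that $x^\circ(E_{\rm med})\le2k/s_2=r$.

Consider Step (a) for the resulting $\Lambda$ and any $t$. If the process ran to its end, all tiny elements would precede all medium ones. The greedy basis of $N$ would then have as few medium elements as possible, hence at most $r$. By Lemma 1(3), the greedy basis of $\mathcal M(\emptyset,S)$ would have at most $r+g$. So the stopping condition is met at some point.

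Let $Y_t$ be the greedy basis of $N$ for the order at which the process stops. Lemma 1(3) gives $Y_t\cap E_{\rm med}\subseteq U_{\Lambda,t}$.

If the process stops at the initial order, then $\tau=0$. Otherwise $|U_{\Lambda,t}|=r+g$ by Lemma 1(2), and so $|Y_t\cap E_{\rm med}|\ge r\ge x^\circ(E_{\rm med})$. In both cases, the optimality of $Y_t$ for the current keys yields

$$w_\mu(Y_t)-w_\mu(x^\circ)\ge\tau\bigl(|Y_t\cap E_{\rm med}|-x^\circ(E_{\rm med})\bigr)\ge0 .$$

If $\|u-t\|_\infty\le1$, then $0\le\mu-\lambda(u)\le2\Lambda/J$. Lengths are nonnegative, so

$$w_{\lambda(u)}(Y_t)\ge w_\mu(Y_t)\ge w_\mu(x^\circ)\ge w_{\lambda(u)}(x^\circ)-4k\Lambda/J .$$

This implies (1). Lemma 3 now provides $Y'$ and a chain, and we take the set $U$ of that chain. ∎

We turn to the *Sweep Phase*. The elements of $A_t(N)$ are chosen by different greedy runs. The next lemma shows that these choices nevertheless fit into one nearly optimal basis.

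**Lemma 5.** *Let $N$ be a matroid on $U\cup E_{\rm tiny}$, let $\Lambda\in\Omega$, and let $K=Jp$. For every $t$ there is a basis $Y_t$ of $N$ with $Y_t\cap U=A_t(N)$ that satisfies (1) for all $x^\circ\in\mathcal P(N)$ with $\sigma(x^\circ)\le2k$.*

*Proof.* Obtain $\hat y$ from $y^{t,0}$ by adding $hs_2$ on $A_t(N)$ and subtracting $hs_2$ on $U\setminus A_t(N)$. Let $Y_t=G(N,\hat y)$.

For every $j$ we have $0\le\mu^j(t)-\mu^0(t)\le h$. Hence all entries of $\hat y-y^{t,j}$ lie in $[-hs_2,hs_2]$. The upper end is attained on $A_t(N)$, and the lower end on $U\setminus A_t(N)$.

Now change the keys from $y^{t,j}$ to $\hat y$. If $e_j\in A_t(N)$, then $e_j$ gains no predecessor, so it stays in the greedy basis. If $e_j\notin A_t(N)$, then $e_j$ loses no predecessor, so it stays out. Thus $Y_t\cap U=A_t(N)$.

Let $\|u-t\|_\infty\le1$. Since $\lambda(u)=hu/p$, we have $h\le\mu^j(t)-\lambda(u)\le4h$ for every $j$. Moreover $s_2<\sigma(e)$ on $U$. Therefore

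$$w_{\lambda(u)}(e)-5h\sigma(e)\le\hat y(e)\le w_{\lambda(u)}(e)\qquad\text{for all } e\in U\cup E_{\rm tiny}.$$

It follows that $w_{\lambda(u)}(Y_t)\ge\hat y(Y_t)\ge\hat y(x^\circ)\ge w_{\lambda(u)}(x^\circ)-10kh$. Finally, $10kh=\eta\Lambda/8$. ∎

**Lemma 6.** *There are a set $A_0$ of Step (c) and a basis $B$ of $\mathcal M$ with*

$$w(B)\ge\mathrm{OPT},\qquad \ell(B)\le1+6\eta,\qquad |(B\setminus E_{\rm tiny})\triangle A_0|\le d .$$

*Proof.* Take $U$ and $Y'$ from Lemma 4, and let $N=\mathcal M(X,U\cup E_{\rm tiny})$. Apply Lemma 3 to $N$ and $Y'$, with the bases $Y_t$ of Lemma 5. We obtain a chain $\mathcal T$ and a basis $Y''$. The basis $B=X\cup Y''$ has the required weight and lengths.

Each coordinate of $\mu^j(t)$ changes at most once as $j$ runs from $0$ to $p-1$. So for fixed $t$ there are at most $k+1$ distinct key vectors $y^{t,j}$. This has two consequences.

First, let $t'$ be $t$ plus a unit vector. Exactly one index $j'$ has $\mu^{j'}(t')\ne\mu^{j'}(t)$. For $j\ne j'$, the vectors $y^{t,j}$ and $y^{t',j}$ differ at most in the key of $e_{j'}$. By Lemma 1(2), each of the at most $k+1$ greedy bases changes in at most one element other than $e_{j'}$. Hence $|A_t(N)\triangle A_{t'}(N)|\le k+2$.

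Let $t$ be the first point of $\mathcal T$. The inclusions in Lemma 3 show that $Y''\cap U$ differs from $A_t(N)$ in at most $k(k+2)$ elements.

Second, apply Lemma 1(3) to each of the distinct key vectors. It shows that $A_t(N)$ differs from $A_0=A_t(\mathcal M(\emptyset,U\cup E_{\rm tiny}))$ in at most $(k+1)g$ elements.

Counting $X$ as well, the total is at most $k(k+2)+(k+1)g+g=d$. ∎

Only the tiny elements remain. They are short enough that displacing $d$ of them has little effect on the lengths, and the *Completion Phase* exploits this.

**Lemma 7.** *There are a listed basis $C$ and a basis $B'$ with $w(B')\ge\mathrm{OPT}$, $\ell(B')\le1+9\eta$ and $|B'\setminus C|\le2d$.*

*Proof.* Take $B$ and $A_0$ from Lemma 6. Put $A=B\setminus E_{\rm tiny}$, $Y=B\cap E_{\rm tiny}$ and $N=\mathcal M(A,E_{\rm tiny})$. Consider Step (d) for the vector $b$ with $\ell(Y)+\eta\le b<\ell(Y)+2\eta$.

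Lemma 1(3), applied to an order that lists $Y$ first, gives a basis of $N_0$ differing from $Y$ in at most $d$ elements. Since $ds_2\le\eta$, the linear program is feasible.

Let $\lambda\ge0$ be optimal multipliers for the constraints $\ell(x)\le b$. Then $x$ maximizes $w_\lambda$ over $\mathcal P(N_0)$, and hence so does $Z_0$. Also $\ell^i(x)=b_i$ whenever $\lambda_i>0$.

Choose an order $\prec$ that sorts $w_\lambda$ and has $Z_0=G(N_0,\prec)$. Let $Z=G(N,\prec)$. Lemmas 1(3) and 2 give

$$|Z\triangle Z_0|\le d,\qquad \|\ell(Z)-\ell(x)\|_\infty\le(k+d)s_2=\eta .$$

Thus $\ell(Z)\le\ell(Y)+3\eta$, and $\ell^i(Z)\ge\ell^i(Y)$ whenever $\lambda_i>0$. As $Z$ maximizes $w_\lambda$ in $N$,

$$w(Z)-w(Y)\ge\lambda\cdot(\ell(Z)-\ell(Y))\ge0 .$$

So $B'=A\cup Z$ has the required weight and lengths. It differs from $A_0\cup Z_0$ in at most $2d$ elements. The basis $C$ of Step (e) is a basis nearest to $A_0\cup Z_0$, so it also differs from that set in at most $2d$ elements. Hence $|B'\triangle C|\le4d$, which means $|B'\setminus C|\le2d$. ∎

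*Proof. (Theorem 3)* Lemma 7 gives the stated property, since $9\eta\le\epsilon$ and $d=O(k^3/\epsilon)$. The algorithm enumerates two values of $\Lambda$, one chain, one grid point and one vector $b$. This makes $(k/\epsilon)^{O(k)}\log^2(2mW)$ combinations.

Each run of Step (a) performs at most $m^2$ transpositions. In Step (d), the ellipsoid method finds an optimal vertex and writes it as a convex combination of bases in polynomial time [10]. Any basis with positive coefficient can serve as $Z_0$. All other steps are greedy computations. ∎

## 3 Multi-Objective Spanning Tree and Linear Matroid Basis

We now search near each reference basis $C$. Put $D=2d$ and $Q=2D/\eta$. Give every element a *label* $a(e)\in\{0,\dots,Q\}^{k+1}$, where $a_i(e)=\lfloor Q\ell^i(e)\rfloor$ for $i\le k$. The last coordinate $a_{k+1}(e)$ is $1$ if $e\notin C$ and $0$ otherwise.

**Lemma 8.** *Let $B'$ and $C$ be as in Lemma 7. Every basis $B$ with $a(B)=a(B')$ and $w(B)\ge w(B')$ is an $\epsilon$-solution.*

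*Proof.* The last coordinate gives $|B\setminus C|=|B'\setminus C|\le D$, so $|B\setminus B'|\le2D$. The sets $B\setminus B'$ and $B'\setminus B$ have equal label sums, and rounding loses less than $1/Q$ per element. Hence $\ell(B)\le\ell(B')+2D/Q\le1+10\eta\le1+\epsilon$. ∎

---

**Algorithm for Multi-Objective Linear Matroid Basis**

1. Compute the reference bases of Section 2.
2. For each reference basis $C$, list bases as in Section 3.1 or Section 3.2. For every label sum attained by a basis $B$ with $|B\setminus C|\le D$, the list includes a heaviest basis with that sum.
3. Among the listed bases of length at most $1+\epsilon$, return a heaviest one.

---

By Lemma 8 the algorithm returns an $\epsilon$-solution. It remains to implement Step 2.

### 3.1 Small Weights

**Lemma 9.** *If $\mathcal M$ is given by a rational matrix, Step 2 takes time $(k/\epsilon)^{O(k)}(|I|W)^{O(1)}$ per reference basis.*

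*Proof.* Let $M$ be a representing matrix of full row rank $\rho$. Put $\gamma(e)=\sum_{i=1}^k(2DQ+1)^{i-1}a_i(e)$. If two bases each have at most $D$ elements outside $C$, their sums $a_i$ differ by at most $2DQ$. So if they agree in $\gamma$, they agree in $a_1,\dots,a_k$.

The Cauchy–Binet formula gives

$$\det\Bigl(M\,\mathrm{diag}\bigl(x^{w(e)+W}y^{a_{k+1}(e)}z^{\gamma(e)}\bigr)M^{\mathsf T}\Bigr)=\sum_{B\text{ basis}}\det(M_B)^2\,x^{w(B)+\rho W}y^{|B\setminus C|}z^{\gamma(B)} .$$

No terms cancel, because all coefficients on the right are positive. The degrees in $x,y,z$ are at most $2mW$, $m$ and $m(2DQ+1)^k$. Interpolation therefore computes this polynomial within the stated time.

For each monomial present whose degree in $y$ is at most $D$, go through the elements in turn. Delete an element, by setting its diagonal entry to zero, if the monomial survives the deletion. What remains is a basis with that monomial, and we list it. ∎

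### 3.2 Arbitrary Weights

Replace the weight of the $j$th element $e$ by $2^mw(e)+2^{j-1}$. Distinct sets now have distinct weights, and strict comparisons between sets are preserved. In this subsection, $w$ and $W$ refer to the new weights.

Call a basis a *champion* if it is the heaviest basis with its label sum. Step 2 must list all champions $B$ with $|B\setminus C|\le D$.

Elements with the same label form a *class*. A class is *inner* if it lies in $C$ and *outer* if it is disjoint from $C$; these are the only possibilities. There are $q\le2(Q+1)^k$ classes. We first shrink the ground set.

**Lemma 10.** *In polynomial time one can find a set $H$ with $|H|\le2q^2D$ that contains $B\triangle C$ for every champion $B$ with $|B\setminus C|\le D$.*

*Proof.* Let $P$ be an outer class, $R$ an inner class, and $\tau\in\mathbb Z+\frac12$ with $|\tau|\le2W$. The order $\prec_{P,R,\tau}$ lists $C\setminus R$ first. It continues with $P\cup R$, sorted by the keys $w$ on $P$ and $w-\tau$ on $R$, and ends with the other elements.

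Let $\nu(P,R,\tau)$ be the number of elements outside $C$ in the greedy basis for this order. It equals the number of elements of $R$ missing from that basis. It is zero for the smallest $\tau$, and it is nondecreasing in $\tau$ by Lemma 1(2). Binary search finds the largest value $\tau(P,R)$ for which $\nu\le D$.

The order $\prec_P$ sorts $C\cup P$ by the keys $w$ on $P$ and $w-\tau(P,R)$ on each inner class $R$. It lists the other elements last. Put $H_P=P\cap G(\mathcal M,\prec_P)$.

Passing from $\prec_P$ to $\prec_{P,R,\tau(P,R)}$ only gives the elements of $R$ more predecessors. So $G(\mathcal M,\prec_P)$ misses at most $D$ elements of each inner class $R$. Hence $|H_P|\le qD$.

Now let $B$ be a champion with $|B\setminus C|\le D$. We claim that $B\cap P\subseteq H_P$. Consider the points of $\mathcal P(\mathcal M)$ that have the same sum as $B$ on every class. By Edmonds' matroid intersection theorem [19], they form an integral polytope. The basis $B$ is its unique heaviest vertex, and it remains optimal when the weight of each element of $B$ is lowered by $1/m$.

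Apply linear programming duality to these lowered weights. We get a function $\varphi$, constant on classes, such that $B$ is the unique basis maximizing $w+\varphi$. After a small perturbation, $\varphi_P-\varphi_R$ is not an integer for any outer $P$ and inner $R$. Let $\prec$ sort $w+\varphi$, so that $B=G(\mathcal M,\prec)$.

For each inner class $R$, some admissible $\tau$ makes $\prec_{P,R,\tau}$ agree with $\prec$ on $P\cup R$. We can turn $\prec$ into $\prec_{P,R,\tau}$ by moving elements of $C$ earlier and elements outside $C$ later. By Lemma 1(2), no such move increases the number of greedy elements outside $C$. Thus $\nu(P,R,\tau)\le D$, and so $\tau\le\tau(P,R)$.

Consequently, every predecessor of an element $e\in P$ in $\prec_P$ is also a predecessor of $e$ in $\prec$. This proves the claim.

The union of the sets $H_P$ has at most $q^2D$ elements and contains $B\setminus C$. The same construction for the dual matroid, the weights $-w$ and the basis $E\setminus C$ covers $C\setminus B$. Let $H$ be the union of the two sets. ∎

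It now suffices to list the champions of the minor $\mathcal M(C\setminus H,H)$ and to add $C\setminus H$ to each. Fix an integer $c=O(k\log(k/\epsilon))$ such that

$$(3/2)^c>\kappa:=(cQ+1)^{k+1}.$$

The next lemma is the only step of this subsection that uses the matrix.

**Lemma 11.** *Let $N$ be a represented matroid with $m'$ labeled and weighted elements, and with rank $\rho$ satisfying $c\le\rho\le m'/2$. With $(m')^{O(c)}$ operations one can find at most $(m')^c$ sets, each of size at most $3m'/4$, such that every champion of $N$ lies in one of them.*

*Proof.* Represent $N$ by vectors of dimension $\rho$. For a set $S$, let $v_S$ be the exterior product of its vectors. Call a $c$-element set $S$ *standard* if $v_S$ is not spanned by the vectors $v_{S'}$ of the heavier $c$-element sets $S'$ with $a(S')=a(S)$.

Gaussian elimination finds the standard sets. Those with a given label sum have linearly independent vectors, and there are at most $\kappa$ label sums. So there are at most $\kappa\binom\rho c$ standard sets.

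Every $c$-element subset $S$ of a champion $B$ is standard. Indeed, $v_S\wedge v_{B\setminus S}\ne0$. If $S$ were not standard, then $v_{S'}\wedge v_{B\setminus S}\ne0$ for some heavier $S'$ with the same label sum. The basis $(B\setminus S)\cup S'$ would then beat $B$.

We branch on pairs $(F,R)$ of disjoint sets, starting with $F=\emptyset$ and $R$ equal to the ground set. Let $\mathcal S(F,R)$ be the family of standard sets $S$ with $F\subseteq S\subseteq F\cup R$, and let $j=|F|$.

- If $|R|\le\frac32(\rho-j)$, output $F\cup R$. This set has at most $3\rho/2\le3m'/4$ elements.
- Otherwise choose an element $e\in R$ lying in the fewest members of $\mathcal S(F,R)$. Continue with $(F,R-e)$ and, if $j+1<c$, also with $(F+e,R-e)$.

A leaf is determined by its set $F$, so there are at most $(m')^c$ leaves.

The chosen element lies in at most a fraction $\frac{c-j}{|R|}\le\frac23\cdot\frac{c-j}{\rho-j}$ of the members of $\mathcal S(F,R)$. By induction,

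$$|\mathcal S(F,R)|\le\kappa\left(\frac23\right)^j\binom{\rho-j}{c-j}.$$

This bound also holds for the omitted branches, where $j=c$. There it is less than $1$, so their set $F$ is not standard and lies in no champion.

For a champion $B$, follow the branches that maintain $F\subseteq B\subseteq F\cup R$. This path never needs an omitted branch, so it ends in a set containing $B$. ∎

**Lemma 12.** *If $\mathcal M$ is given by a matrix over $\mathbb Q$ or a finite field, Step 2 takes time $2^{O(k^3\log^3(k/\epsilon))}|I|^{O(1)}$ per reference basis.*

*Proof.* Start from $\mathcal M(C\setminus H,H)$. For a matroid with $m'$ elements and rank $\rho$, proceed as follows.

- If $\min\{\rho,m'-\rho\}<c$, list all bases directly.
- If $c\le\rho\le m'/2$, apply Lemma 11 and recurse on each of the resulting restrictions that has rank $\rho$. A champion remains a champion in any restriction containing it.
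- Otherwise pass to the dual matroid with negated weights, apply the previous case, and take complements. The complement of a champion is a champion of the dual.

Every matroid that occurs is a minor of $\mathcal M$ or of its dual. Its representation can be computed from the input matrix in polynomial time.

The recursion has depth $O(\log|H|)$ and branches at most $|H|^c$ ways at each level. Its running time is therefore $2^{O(c\log^2(|H|+2))}|I|^{O(1)}$. Both $c$ and $\log(|H|+2)$ are $O(k\log(k/\epsilon))$. ∎

*Proof. (Theorems 1 and 2)* The algorithm is correct by Lemmas 7 and 8. By Theorem 3, Step 1 takes time $(k/\epsilon)^{O(k)}|I|^{O(1)}$ and produces at most that many reference bases. Lemma 12 then gives bound (i), and Lemma 9 gives bound (ii). This proves Theorem 2.

The spanning trees of a graph are the bases of the rational matroid of its signed incidence matrix. Theorem 1 follows. ∎

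*Proof. (Corollary 1)* Try each edge weight $\omega$ as the largest weight in an optimal tree. Delete the heavier edges, and replace $w(e)$ by $\lfloor m\,w(e)/(\delta\omega)\rfloor$, or by $0$ if $\omega=0$. Run the algorithm of Theorem 1(ii), now with $W\le1+m/\delta$. For a wrong choice of $\omega$, it stops within the same time and either fails or returns a tree within the relaxed budgets. For the right choice, rounding loses at most $\delta\omega\le\delta\,\mathrm{OPT}$. Return the heaviest tree found. ∎
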